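# The Experimental Cost of a Minimal Degenerate Circuit under Whole-Brain Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal degenerate circuit is a set of neurons that suffices for a behavior and has no sufficient proper subset. We ask how many silencing experiments it takes to find one when every neuron is imaged. We consider noiseless, discrete-time circuits with a known connectome. Each neuron responds monotonically to the previous step's spikes, in accordance with Dale's law, and the behavior is a prescribed set of motor spikes. With $n$ neurons, fan-in $\Delta$ and $T$ time steps, a minimal sufficient set of *spikes* can be found with $O(T\Delta\log^{15}n)$ silencing experiments in expectation, whatever the fan-out and the unknown response functions. This is optimal up to the logarithmic factor when $T\Delta\le n$. In layered circuits, the result is a minimal degenerate circuit. In other circuits, finding a minimal sufficient set of *neurons* can need $\Omega(n)$ experiments, even when $T$ and $\Delta$ are $O(\log n)$. Resolving participation in time can therefore make the problem exponentially cheaper.

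---

All-optical methods allow an experimenter to silence chosen neurons while watching the rest of the circuit respond. Ramaswamy (1) asked how many such experiments are needed to understand a behavior. He called a set of neurons a *degenerate circuit* if the behavior survives the silencing of all other neurons, and a *minimal degenerate circuit* (MDC) if no proper subset also has this property. He showed that six questions about such sets are computationally hard, including that of finding an MDC of prescribed size. He also estimated that most animals live long enough for only a sub-linear number of experiments. Within that budget, he gave a binary search that finds a degenerate circuit in which one neuron is certified to be indispensable.

Later work has extended both the hardness results and the binary search to artificial networks (2). For an MDC of unspecified size, the guarantees we know of assume that restoring neurons never abolishes the behavior. Deleting neurons one at a time then takes $O(n)$ experiments (3), and group testing takes $O(k\log n)$ for an MDC of size $k$ (see (4)). Neither is sub-linear when the MDC is large. These procedures, however, extract just one bit from each experiment, whereas the experiment defined in (1) also returns the activity of every neuron. With such recordings, a causal network can be learned outright from logarithmically many distinct interventions, but with a factor exponential in the fan-in (5). Neurons often have thousands of inputs.

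Here, we determine how much the recordings help, in the following setting. There are $n$ neurons, each with at most $\Delta$ inputs and each either excitatory or inhibitory. The connectome and these labels are known. Time runs for $T$ steps. Whether a neuron spikes is an unknown function of which inputs spiked in the previous step. We assume that excitatory spikes never prevent a spike and that inhibitory spikes never cause one. The behavior is expressed when a prescribed set of motor spikes occurs. We call this a *Dale circuit*. It may be recurrent, and its fan-out is unrestricted. An experiment silences chosen neurons at chosen steps and records all spikes.

The definitions in (1) keep or silence a neuron for the whole trial. We also consider their time-resolved version.

**Definition 1 (Timed MDC).** *A set $K$ of (neuron, step) pairs is a timed degenerate circuit if the behavior is expressed when every pair outside $K$ is silenced. It is a timed MDC if no proper subset of $K$ is a timed degenerate circuit.*

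Call a circuit *layered* if each neuron can spike at only one step, whatever is silenced, as in an idealized synfire chain. In a layered circuit, MDCs and timed MDCs are the same thing. In general, the neurons appearing in a timed MDC form a degenerate circuit, which need not be minimal.

**Theorem 1.** *A randomized algorithm finds a timed MDC of any Dale circuit with $O(T\Delta\log^{15}n)$ experiments in expectation. Its answer is always correct, and its expected running time is polynomial. In a layered Dale circuit, it finds an MDC.*

Thus *every* retained spike is shown to be indispensable, although there may be far more such spikes than experiments. Our second result shows that the bound is nearly tight and that its main hypotheses are needed.

**Theorem 2.** *The following bounds hold for threshold circuits with a known connectome, and for randomized algorithms that are correct with probability at least $2/3$. The circuits in (a)–(c) are purely excitatory.*

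*(a) For $T\ge3$, $\Delta\ge2$ and $T\Delta\le n$, finding a timed MDC needs $\Omega(T\Delta)$ experiments, even in layered circuits.*

*(b) If only the behavior is observed, finding a timed MDC needs $\Omega(n)$ experiments, even with $\Delta=2$ and $T=O(\log n)$.*

*(c) Finding an untimed MDC needs $\Omega(n)$ experiments, even with $T$, fan-in and fan-out all $O(\log n)$. If stimulation is also allowed, it needs $\Omega(n/\log n)$.*

*(d) If a neuron may excite some targets and inhibit others, finding a timed MDC needs $2^{\Omega(\Delta)}$ experiments, even with $T=3$ and $n=\Delta+4$.*

No complexity-theoretic hypothesis is used. It was anticipated in (1) that establishing *when* neurons participate would add to the number of experiments. For minimal sufficient sets, Theorems 1 and 2(c) show that the timed question can instead be exponentially cheaper than the untimed one.

The algorithm works backward from the motor spikes. At each step, it must discard as many spikes as it can while preserving those already retained at the next step. Imaging reveals which retained spikes were lost, but not which discarded spikes were responsible. Our main technical result is that, when spikes are discarded in random order, the conflicts among them can be resolved within groups of logarithmic size. A few experiments serve all of these groups at once.

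These results are asymptotic and concern an idealized model. In particular, the logarithmic factor is far too large to give a practical protocol. What they establish is that, under whole-brain imaging, the cost of a minimal causal account can be governed by fan-in and duration, with only a weak dependence on the number of neurons.

# Supplementary Text

## Preface

Section 1 describes the relation to earlier algorithms. Section 2 specifies the model and proves Theorem 2. Section 3, which uses only the model from Section 2, proves Theorem 1. Besides elementary probability, we use Harris's inequality (6): for independent real random variables, any two decreasing events $A,B$ satisfy $\Pr[A\cap B]\ge\Pr[A]\Pr[B]$.

## 1 Parallel rounds versus experiments

The problem at a single time step is to find a maximal independent set in a hidden hypergraph. Parallel algorithms for that problem either read an explicit list of hyperedges (7–9) or ask many unrelated queries in each round (10). Neither resource is available here. A single neuron can contribute exponentially many unknown hyperedges, and an experiment presents a single pattern of silencing to all neurons. A small number of parallel rounds therefore does not by itself give a small number of experiments. Our feedback is that of the "all violated constraints" variant (11) of the trial-and-error model (12).

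We borrow several ideas. Processing a random order in growing windows comes from the analysis of greedy independent sets in graphs (13). Shrinking hyperedges by sampling appears in (9), and the counts bounded in Lemma 6 resemble the degrees in (7, 8). Lemma 3 is a superimposed code (14). Lemma 4 is related to the sampling lemma (15) and to the minimal fragments of (16), and Lemma 7 counts witness trees in the spirit of (17). The single-point perturbations of threshold functions in Sections 2.5 and 2.6 are classical (18). Circuits indexed by sequence position have been studied empirically in language models (19).

## 2 Definitions, constructions and lower bounds

### 2.1 Problem instance

**Definition 2 (Dale circuit).** *A Dale circuit consists of:*

1. *a known directed graph on $n\ge2$ neurons, of in-degree at most $\Delta$, with each neuron labeled excitatory or inhibitory;*
2. *for each neuron $v$ and step $t\in\{1,\dots,T\}$, an unknown Boolean function $\varphi_{v,t}$ of the inputs of $v$, nondecreasing in each excitatory input and nonincreasing in each inhibitory input;*
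3. *a known set $M$ of pairs $(v,t)$ with $v$ excitatory, called the motor spikes.*

*No neuron spikes at step $0$. Unless $(v,t)$ is silenced, $v$ spikes at step $t$ exactly when $\varphi_{v,t}$ equals $1$ on the spikes of step $t-1$. The behavior is expressed if all spikes in $M$ occur, and we assume that this happens when nothing is silenced.*

The dependence on $t$ accommodates the stimulus. As in (1), every trial starts from the same state. Experiments only silence, unless stimulation, which forces chosen spikes to occur, is explicitly mentioned.

A *threshold circuit* has the same dynamics and two kinds of neurons. A *sensory* neuron has no inputs and spikes once, at a fixed step. Any other neuron spikes when a weighted sum of its inputs reaches a positive threshold, with weights and threshold independent of time. If all weights are positive, it is a purely excitatory Dale circuit. The constructions below have one motor spike, and are padded to $n$ neurons with isolated neurons that never spike. We ignore the padding when describing degenerate circuits.

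### 2.2 Counting experiments

**Lemma 1.** *Let $\mathcal N_0,\mathcal N_1,\dots,\mathcal N_m$ be circuits that agree in all that is known in advance. Suppose that no correct answer for $\mathcal N_0$ is correct for another $\mathcal N_i$, and that each experiment distinguishes $\mathcal N_0$ from at most $p$ of the others. Then an algorithm that is correct with probability at least $2/3$ on each circuit uses at least $m/(3p)$ experiments in expectation on $\mathcal N_0$.*

*Proof.* Run the algorithm on $\mathcal N_0$ and $\mathcal N_i$ with the same random bits. The answers differ with probability at least $1/3$. When they differ, the run on $\mathcal N_0$ contains an experiment that distinguishes the two circuits. Sum over $i$. ∎

### 2.3 Problem (a): Determine a timed MDC.

Let $q=\lfloor (T-1)/2\rfloor$. Take hubs $h_0,\dots,h_q$, where $h_0$ is sensory and spikes at step 1. Each hub $h_{i-1}$ excites a group of $\Delta$ relays, which repeat its spike to $h_i$. The motor spike is that of $h_q$ at step $2q+1$.

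In $\mathcal N_0$, every relay-to-hub weight is $2$ and the thresholds of $h_1,\dots,h_q$ are $2\Delta$. For a relay $x$, obtain $\mathcal N_x$ by lowering its weight to $1$ and the threshold of its target to $2\Delta-2$. That hub now needs exactly the relays of its group other than $x$. The circuits are layered. The unique MDC consists of all neurons in $\mathcal N_0$, and of all but $x$ in $\mathcal N_x$.

If an experiment distinguishes $\mathcal N_x$ from $\mathcal N_0$, then $x$ is the only relay in its group that fails to spike in $\mathcal N_0$. All later groups are then entirely silent in $\mathcal N_0$. Since $\Delta\ge2$, at most one $x$ qualifies. Lemma 1 gives $q\Delta/3$ experiments. ∎

### 2.4 Problem (b): Determine a timed MDC without imaging.

Take the largest complete binary tree with at most $n$ nodes. Its $\Omega(n)$ leaves are sensory and spike at step 1, and the spike of its root is the motor spike. In $\mathcal N_0$, each internal neuron needs both children. In $\mathcal N_x$, the parent of leaf $x$ is modified as in Section 2.3, so that it needs only its other child. The unique MDCs again differ by $x$. The behavioral outcomes differ only if $x$ is the sole leaf silenced at step 1. Lemma 1 applies with $p=1$. ∎

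### 2.5 Problem (c): Determine an untimed MDC.

Let $d\ge4$ be even and $m=\binom d{d/2}$. We use a neuron $b$ with inputs $y_1,\dots,y_d$ and threshold $d/2+1$. In $\mathcal N_0$, its weights are all $1$. For each $Z\subseteq\{1,\dots,d\}$ of size $d/2$, the circuit $\mathcal N_Z$ raises the weights indexed by $Z$ to $1+2/d$. This changes the response to exactly one input pattern: $b$ now also spikes when the active inputs are precisely those indexed by $Z$.

The rest of the circuit is the same in all cases.

- For each such $Z$, a sensory neuron $x_Z$ spikes at step 1.
- Each $y_a$ is the root of a tree. Divide the $m/2$ neurons $x_Z$ with $a\notin Z$ into as few groups of size at most $d$ as possible, and give each group a parent. Repeat with the parents until only $y_a$ remains. All the trees have the same number $k$ of levels above the $x_Z$. A tree neuron spikes when its whole group spiked in the previous step.
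- Each first-level tree neuron also has a private sensory *trigger*, which spikes at step 2 and is strong enough to make it spike unaided.
- A relay $b'$ repeats $b$. A neuron $c$ needs all of $y_1,\dots,y_d$. The motor neuron needs both $b'$ and $c$, and must spike at step $T=k+4$.

There are $\Theta(m)$ neurons, so we may choose $d$ with $m=\Theta(n)$. Then $T$, the fan-in and the fan-out are $O(\log n)$.

The motor spike requires $c$ to spike at step $k+3$. This requires all roots at step $k+2$, and hence all tree neurons and triggers. So a degenerate circuit can omit only neurons $x_Z$. Given this, $y_a$ spikes at step $k+1$ exactly when $a$ belongs to every $Z$ for which $x_Z$ is omitted. That pattern must make $b$ spike at step $k+2$. In $\mathcal N_0$, therefore, nothing can be omitted. In $\mathcal N_Z$, the neuron $x_Z$ can be omitted and no other can. So the unique MDCs differ.

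An experiment distinguishes $\mathcal N_Z$ from $\mathcal N_0$ only if, at some step of its run on $\mathcal N_0$, the spiking roots are those indexed by $Z$. Under silencing, roots can spike at only two steps, so Lemma 1 applies with $p=2$. With stimulation, it applies with $p=T$. ∎

The same proof applies to finding the neurons common to all degenerate circuits, which is the fourth question of (1).

The linear bound for untimed MDCs is tight. In a Dale circuit, silencing all inhibitory neurons preserves every excitatory spike, by induction on time. The behavior is then monotone in the set of excitatory neurons retained, and one pass of deletions finds an MDC with at most $n$ experiments.

### 2.6 Problem (d): Determine a timed MDC without Dale's law.

Let $d$ be the largest even number at most $\Delta-2$, and assume $d\ge4$. Let $y_1,\dots,y_d,e,s$ be sensory neurons that spike at step 1, and let $b$ be as in Section 2.5. The motor neuron must spike at step 3. It needs $b$ and two further neurons, whose spiking conditions are
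$$d\,e+d\,s-\sum_a y_a\ge d/2\qquad\text{and}\qquad \sum_a y_a+s-d\,e\ge1 .$$
If $e$ is retained, the second condition forces all sensory neurons to be retained. If $e$ is omitted, the two conditions hold exactly when $s$ and at most $d/2$ of the $y_a$ are retained. In that case $b$ never spikes in $\mathcal N_0$, and it spikes in $\mathcal N_Z$ on the pattern $Z$. So the whole circuit is the unique MDC of $\mathcal N_0$, and is not minimal in any $\mathcal N_Z$. The circuits are layered, and Lemma 1 applies with $p=1$ and $m=\binom d{d/2}$. ∎

This completes the proof of Theorem 2.

## 3 An algorithm to determine a timed MDC with $O(T\Delta\log^{15}n)$ experiments

### 3.1 Reduction to hidden constraints

**Definition 3 (Hidden system).** *A hidden system of width $\Delta$ has a set $U$ of at most $n$ elements, and at most $n$ constraints. Each constraint has a known scope, consisting of at most $\Delta$ elements. Whether a set $S\subseteq U$ violates the constraint depends only on its intersection with the scope. Supersets of a violating set also violate it, and the empty set does not. A set is safe if it violates no constraint. A trial names a set and returns all the constraints it violates.*

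If $I$ is safe, the system *over $I$* is the one in which $S\subseteq U\setminus I$ violates a constraint when $I\cup S$ does. This is again a hidden system, and a trial in it is a trial in the original system. A maximal safe set can be built by partitioning $U$ into classes and, for each class in turn, adding a maximal safe subset of it over the set built so far.

**Lemma 2.** *If a maximal safe set in any hidden system of width $\Delta$ can be found with $Q$ trials in expectation, then a timed MDC of any Dale circuit can be found with $1+(T-1)Q$ experiments in expectation.*

*Proof.* Record the intact circuit once. Let $A_t$ be the set of excitatory neurons that spike at step $t$, and let $M_t\subseteq A_t$ be those required by $M$. Say that $Y\subseteq A_t$ *drives* $w$ if $\varphi_{w,t+1}$ equals $1$ when exactly $Y$ spikes. Removing inhibitory spikes cannot prevent a spike, so $A_t$ drives every member of $A_{t+1}$.

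Set $K_T=M_T$. Given $K_{t+1}\subseteq A_{t+1}$, form a hidden system on $U=A_t\setminus M_t$ with one constraint for each $w\in K_{t+1}$. Its scope is the set of inputs of $w$ in $U$, and $S$ violates it if $A_t\setminus S$ does not drive $w$. A trial takes one experiment: silence everything outside $A_t\setminus S$ at step $t$ only, and read step $t+1$. Find a maximal safe set $S$ and put $K_t=A_t\setminus S$.

Let $K=\{(v,t):v\in K_t\}$. When everything else is silenced, all spikes in $K$ occur, by induction on $t$. So $K$ is a timed degenerate circuit.

Suppose a proper subset of $K$ were also one, and let $K'$ be the set of spikes that occur under it. Then $M\subseteq K'\subsetneq K$. Take the last $t$ with $K'_t\ne K_t$, which must satisfy $t<T$. The set $K'_t$ contains $M_t$ and drives every member of $K_{t+1}$. So $A_t\setminus K'_t$ is safe and strictly contains the maximal safe set chosen at step $t$, a contradiction. ∎

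When the fan-out is small, this already gives a useful bound.

**Proposition 1.** *In a Dale circuit with fan-out at most $D\ge1$, a timed MDC can be found deterministically with at most $T\Delta D$ experiments.*

*Proof.* Each element shares a scope with at most $D(\Delta-1)$ others. Greedy coloring therefore gives at most $\Delta D$ classes, each meeting every scope at most once. One trial settles a class: try all of it, and reject the elements lying in the scopes of violated constraints. ∎

For the circuits of Section 2.5, this is $O(\log^3n)$ experiments. With large fan-out, however, every two elements may share a scope, and coloring achieves nothing. The rest of this section replaces $D$ by a polylogarithm.

**Theorem 3.** *A randomized algorithm finds a maximal safe set in any hidden system of width $\Delta$, without error, using $O(\Delta\log^{15}n)$ trials and polynomial time in expectation.*

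Theorem 1 follows from this and Lemma 2. Since $n$ is only an upper bound in Definition 3, we may assume that it exceeds any fixed constant. We may also assume $\Delta\le n$. Put
$$r=\lceil10\log_2n\rceil .$$
Assign the elements independently and uniformly to $\Delta$ classes. The probability that some scope meets some class in more than $r$ elements is at most $n\Delta/r!<1/2$. The scopes are known, so we can redraw until this does not happen, without using any trials. It remains to solve a system of **width $r$** with $O(r^{15})$ trials in expectation. We assume this width from now on.

### 3.2 Testing many sets at once

**Lemma 3.** *Given pairwise disjoint sets $Y_1,\dots,Y_k$, one can determine which are safe with $O(r^2)$ trials.*

*Proof.* Say that $P\subseteq\{1,\dots,k\}$ *isolates* $a$ for a constraint if $a$ is the only index in $P$ whose set meets the scope. In that case $\bigcup_{i\in P}Y_i$ violates the constraint exactly when $Y_a$ does.

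There are at most $nr$ pairs consisting of a constraint and a set that meets its scope. If $P$ contains each index independently with probability $1/r$, it isolates a given pair with probability at least $1/(er)$. Hence $\lceil er\ln(2nr)\rceil$ independent choices isolate every pair with probability at least $1/2$. Redraw until they do, and make one trial for each. ∎

We call this procedure a *batch test*.

### 3.3 Greedy selection in random order

For an ordered set $B$, let $g(B)$ be the result of scanning $B$ and accepting each element that keeps the accepted set safe. Induction along the order gives the following characterization.

> **(G)** A set $J\subseteq B$ equals $g(B)$ if and only if $J$ is safe and each $v\in B\setminus J$ forms an unsafe set together with the members of $J$ that precede it.

Give each element $v$ an independent *arrival time* $\tau_v$, exponentially distributed with rate $1$. These times are internal to the algorithm and unrelated to the steps of the circuit. Let $I_u=g(\{v:\tau_v\le u\})$, using the order of arrival. Once everything has arrived, $I_u$ is a maximal safe set, and this is the set we will compute. Write $\mathcal H_u$ for the history of arrivals up to time $u$.

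**Definition 4 (Spoiler).** *A spoiler of $X\subseteq U$ at time $u$ is a nonempty set $F$ of elements that have not yet arrived, such that*

1. *$I_u\cup F$ is safe;*
2. *$I_u\cup X\cup F$ is unsafe;*
3. *$I_u\cup X\cup(F\setminus\{w\})$ is safe for every $w\in F$.*

*Let $N_j(X,u)$ be the number of spoilers of size $j$.*

By condition 3, a spoiler lies in the scope of every constraint violated by $I_u\cup X\cup F$. So it has at most $r$ elements. The next three lemmas show that, with high probability, no small set has many spoilers.

**Lemma 4.** *For all $X$, $j\ge1$, $u\ge0$ and $\delta>0$,*
$$\mathbb E[N_j(X,u+\delta)\mid\mathcal H_u]\le(r/\delta)^j .$$

*Proof.* Condition on $\mathcal H_u$, and fix a set $F$ of $j$ elements that have not arrived. Let $J_F$ be the greedy set at time $u+\delta$ when $F$ is left out of the process. Let $G_F$ be the event that conditions 1–3 hold with $J_F$ in place of $I_u$. This event is independent of the arrival times of $F$.

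The set $F$ is a spoiler at time $u+\delta$ exactly when $G_F$ holds and none of $F$ has arrived. Let $E_F$ be the event that $G_F$ holds and *all* of $F$ has arrived by then. Thus
$$\Pr[E_F]=(e^\delta-1)^j\Pr[F\text{ is a spoiler}]\ge\delta^j\Pr[F\text{ is a spoiler}].$$
On $E_F$, characterization (G) gives $I_{u+\delta}=J_F\cup F$. Consequently $I_{u+\delta}\cup X$ is unsafe, and $F$ lies in the scope of the first constraint that it violates, in some fixed numbering. That constraint does not depend on $F$. So at most $\binom rj$ of the events $E_F$ occur together, and $\sum_F\Pr[E_F]\le r^j$. ∎

For spoilers of size one, we also need an exponential tail.

**Lemma 5.** *For all $X$ and $u,k>0$,*
$$\Pr[N_1(X,u)\ge k]\le3\exp\!\big(-ku/(8r)\big).$$

*Proof.* Let $u'=u(1-\frac1{2r})$. We first show that a spoiler at time $u$ is likely to have been one since time $u'$.

Condition on $I_u=I$ and on the arrival times of all elements outside $I$. This determines the spoilers at time $u$. By (G), the times $(\tau_v)_{v\in I}$ are distributed as independent exponentials truncated to $[0,u]$, conditioned on one further event: each rejected element is unsafe together with its predecessors in $I$. That event is decreasing, because making members of $I$ arrive earlier only adds predecessors.

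For each spoiler $\{w\}$, fix a constraint violated by $I\cup X\cup\{w\}$. Call $w$ *early* if all members of $I$ in that scope arrive by time $u'$. This is also a decreasing event. A truncated exponential is at most $u'$ with probability $(1-e^{-u'})/(1-e^{-u})\ge u'/u$. By Harris's inequality, $w$ is early with conditional probability at least $(u'/u)^r\ge1/2$. A random fraction with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. We apply this to the fraction of size-one spoilers that are early.

An early $w$ is a spoiler throughout $[u',u]$. Indeed, its chosen constraint witnesses condition 2 from time $u'$ on, and conditions 1 and 3 pass to subsets of $I$. Removing the conditioning,
$$\Pr[N_1(X,u)\ge k]\le3\Pr\big[N_1(X,y)\ge k/4\text{ for all }y\in[u',u]\big].$$

Now run the process forward. If a size-one spoiler arrives at time $y$, it is accepted. Then $I_y\cup X$ is unsafe, and $X$ never has a spoiler again. While $N_1(X,y)\ge k/4$, such arrivals occur at rate at least $k/4$. The probability on the right is therefore at most $\exp(-k(u-u')/4)$, as required. ∎

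Call $\mathcal H_u$ *calm* if $N_j(X,u)\le(128r^6/u)^j$ for every $j\ge1$ and every $X$ with $|X|\le r^2$.

**Lemma 6.** *For each $u\in(0,r]$, the history $\mathcal H_u$ is calm with probability at least $1-n^{-2}$.*

*Proof.* We show that spoilers usually persist for a short time, and then apply Lemma 4. Put $\delta=u/(64r^5)$ and $k=8r^4/u$, and define
$$\Xi=\sum_{|Z|\le2r^2}\ \int_u^{u+\delta}N_1(Z,y)\,\mathbf 1[N_1(Z,y)\ge k]\,dy .$$
The sum has at most $(n+1)^{2r^2}\le e^{r^3/3}$ terms. Since $N_1\le n$ and $\delta\le1$, Lemma 5 gives $\mathbb E\,\Xi\le3ne^{-2r^3/3}$. By Markov's inequality, $\mathbb E[\Xi\mid\mathcal H_u]\le1/8$ with probability at least $1-n^{-2}$. Condition on any such history.

If $I_u\cup Z$ is safe, say that $Z$ *dies* at the first time $y$ at which $I_y\cup Z$ is unsafe. This happens exactly when a size-one spoiler of $Z$ arrives, and $N_1(Z,\cdot)$ is zero afterward. The probability that $Z$ dies by time $u+\delta$ is thus the expectation of $\int_u^{u+\delta}N_1(Z,y)\,dy$.

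Let $|X|\le r^2$, and let $F$ be a spoiler of $X$ at time $u$. It is still a spoiler at time $u+\delta$ unless one of its elements arrives, or one of the sets $F$ and $X\cup(F\setminus\{w\})$, for $w\in F$, dies. There are at most $2r$ such sets, each of size at most $2r^2$. So $F$ ceases to be a spoiler with probability at most
$$r\delta+2rk\delta+\mathbb E[\Xi\mid\mathcal H_u]\le\tfrac18+\tfrac14+\tfrac18=\tfrac12 .$$
By Lemma 4,
$$N_j(X,u)\le2\,\mathbb E[N_j(X,u+\delta)\mid\mathcal H_u]\le2(r/\delta)^j\le(128r^6/u)^j .\qquad∎$$

### 3.4 Conflicts within a window stay small

Put $\varepsilon=2^{-13}r^{-8}$, and consider the window $(u,(1+\varepsilon)u]$ for some $u\in(0,r]$. In this subsection, safety and $g$ refer to the system over $I_u$, on the elements that have not arrived by time $u$.

**Definition 5 (Clash).** *Disjoint ordered sets $B_1,\dots,B_k$ form a clash if $\bigcup_i g(B_i)$ is unsafe, while the corresponding union over every proper subfamily is safe. An ordered set is mergeable if it is a singleton, or if it can be partitioned into mergeable sets, with the induced orders, that form a clash.*

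A clash has at least two members, since each $g(B_i)$ is safe. It has at most $r$, since each member must meet the scope of a violated constraint.

**Lemma 7.** *Condition on a calm history $\mathcal H_u$. With probability at least $1-n^{-2}$, the arrivals in the window, in order of arrival, contain no mergeable set of size $m$ with $r<m\le r^2$.*

*Proof.* Fix such an $m$, and write $\kappa=128r^6/u$. A *template* is a rooted plane tree in which each internal node has at least two children, and whose leaves are labeled $1,\dots,m$. It has fewer than $2m$ nodes, so there are at most $16^m\,m!$ templates.

A *filling* assigns to the leaves distinct elements that have not arrived by time $u$, ordered by their labels, so that at each internal node the sets below the children form a clash. Every mergeable set of size $m$ arises from a filling. We claim that a template has at most $n(2m\kappa)^{m-1}$ fillings.

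To prove this, we describe a filling by disclosing its leaves gradually. First disclose leaf 1, for which there are at most $n$ choices, and then process the root. A node is processed only when some leaf below it is already disclosed. Processing it discloses all leaves below it and no others. A leaf needs no work. At an internal node, do the following.

1. Process each child that already contains a disclosed leaf. If there are no other children, stop.
2. Let $X$ be the union of the sets $g(B)$ over the processed children, and let $Y$ be the corresponding union over the others. The set $X$ is determined by what has been disclosed, and $|X|\le r^2$. Because the children form a clash, $X$ and $Y$ are safe and $X\cup Y$ is unsafe. Choose a minimal $F\subseteq Y$ with $X\cup F$ unsafe. Then $F$ is a spoiler of $X$ at time $u$. It meets every remaining child, since otherwise a proper subfamily would have an unsafe union. Disclose $F$ and the leaves that its elements occupy.
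3. Process the remaining children.

By calmness, a disclosure of size $j$ in step 2 can be made in at most $\kappa^jm^j$ ways. The successive sizes are positive and sum to $m-1$, so there are at most $2^{m-1}$ sequences of sizes. This proves the claim.

The elements of a given filling arrive within the window, in the prescribed order, with probability at most $(\varepsilon u)^m/m!$. Since $\varepsilon u\le1$, the expected number of fillings that do so, over all templates, is at most
$$16^m\,n\,(2m\kappa)^{m-1}(\varepsilon u)^m\le16n\,(32m\kappa\varepsilon u)^{m-1}\le16n\,2^{-(m-1)} .$$
Summing over $r<m\le r^2$ gives at most $32n2^{-r}\le n^{-2}$. ∎

### 3.5 The algorithm

Suppose $I_u$ is known, and let $W$ be the ordered set of arrivals in the next window. Working over $I_u$, we compute $g(W)$, which gives $I_{(1+\varepsilon)u}=I_u\cup g(W)$. Partition $W$ into singleton *blocks*, and repeat the following round.

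1. **Solve the blocks.** Compute $g(B)$ for all blocks $B$ simultaneously, advancing one element in each block per batch test.
2. **Locate conflicts.** Make all blocks active. Try the union of $g(B)$ over the active blocks. For each violated constraint, form the family of active blocks $B$ for which $g(B)$ meets its scope. Select a maximal collection of pairwise disjoint such families, and deactivate their blocks. Repeat the trial and the selection until the active union is safe. If no family was selected in this round, return the union.
3. **Merge.** Reduce each selected family to a clash, by going through its blocks once and dropping a block whenever the union of $g(B)$ over the rest remains unsafe. Treat all the families simultaneously by batch tests. Merge each clash into a single block. Abort if some block now has more than $r$ elements.

**Lemma 8.** *This procedure returns $g(W)$ or aborts, within $O(r^6)$ trials. It aborts only if $W$ contains a mergeable set of size $m$ with $r<m\le r^2$.*

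*Proof.* A returned union is safe, and each element of $W$ outside it is unsafe together with the accepted elements that precede it in its own block. By (G), the union is $g(W)$. Every block is mergeable. An oversized block is formed from at most $r$ blocks of size at most $r$, which proves the statement about aborting.

Steps 1 and 3 each use at most $r$ batch tests. In step 2, maximality of the selection means that each violated constraint loses an active block from its family at every repetition. Satisfied constraints stay satisfied. So step 2 uses at most $r+1$ trials, and a round costs $O(r^3)$ trials.

It remains to bound the number $R$ of rounds, which is finite because every round but the last merges something. Call the blocks present at the start of round $R$ *final*. Each has at most $r$ elements. For $i<R$, let $p_i$ be the number of merges in round $i$, and let $q_i=p_i+\dots+p_{R-1}$.

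Consider a final block that is not yet a block at the start of round $i$. The first subsequent merge inside it joins a clash of blocks present at the start of round $i$. One of these blocks is deactivated in round $i$, since the blocks left active have a safe union. At most $rp_i$ blocks are deactivated in that round, so there are at most $rp_i$ such final blocks. Each is built by fewer than $r$ merges. Hence $q_i\le r^2p_i$, and for $i<R-1$,
$$q_{i+1}=q_i-p_i\le(1-r^{-2})\,q_i .$$
If $R>1$, then $q_1\le n$ and $q_{R-1}\ge1$. So $R=O(r^2\log n)=O(r^3)$. ∎

*Proof of Theorem 3.* Draw the arrival times. Process in order the windows beginning at $u_i=(1+\varepsilon)^in^{-3}$, for all $i\ge0$ with $u_i\le r$. There are $O(r^9)$ of them. Restart with fresh arrival times if a window aborts, or if some element arrives outside $(n^{-3},r]$. By Lemma 8, an attempt uses $O(r^{15})$ trials, and a completed attempt returns a maximal safe set.

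An arrival outside $(n^{-3},r]$ has probability at most $2n^{-2}$. By Lemmas 6–8, each window aborts with probability at most $2n^{-2}$. An attempt therefore fails with probability $O(r^9/n^2)$, which is at most $1/2$ for large $n$. So the expected number of attempts is at most two.

Applying this to the $\Delta$ classes of Section 3.1 in turn uses $O(\Delta r^{15})$ trials in expectation. The computation between trials consists of sampling and of operations on the known scopes, and takes expected polynomial time. ∎

## 4 Conclusion

For Dale circuits with $T\ge3$, $\Delta\ge2$ and $T\Delta\le n$, the number of silencing experiments needed to find a timed MDC is $T\Delta$, up to a polylogarithmic factor. It is sub-linear whenever $T\Delta=o(n/\log^{15}n)$. This is consistent with the hardness results of (1), since we do not prescribe or minimize the size of the circuit found.

Section 2.5 shows why untimed minimality costs more. Neurons that must be kept for one wave of activity remain available to another. They can then funnel $\Omega(n)$ different questions to a single neuron, which answers only one per step. Selecting spikes separately at each step removes this coupling.

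A timed MDC of a Dale circuit contains no inhibitory spikes, so it describes what suffices for a behavior and leaves the normal role of inhibition unexplained. Our model also omits noise, refractoriness and integration over several steps. It remains open whether the upper bound survives these features, and whether $O(T\Delta)$ experiments always suffice.
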